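# Short Proofs for Learning Stabilizing Controllers from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown linear system that cannot be reset has to be stabilized using the one trajectory it produces. Treven, Curi, Mutný and Krause (2020) proved two theorems about this task: two robust semi-definite programs (SDPs) are feasible for exactly the same data, and the algorithm eXploration, which waits for feasibility, finds a stabilizing controller in finite time. We give short, self-contained proofs of both. The equivalence follows from completing one square. The time bound follows because the trajectory of any linear system with Gaussian noise and inputs contains an independent white-noise component of fixed variance. This replaces the identification theory of explosive systems by a two-paragraph argument and makes the dependence on the failure probability explicit.

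## 1. Introduction

Most algorithms that learn a *linear quadratic regulator* (LQR) online need a stabilizing controller to start from. Treven et al. (2020) obtain one by probing the system, maintaining an ellipsoid of plausible models, and stopping when an SDP certifies a controller for the whole ellipsoid. Their Theorem 1, which they name as their main contribution, says that two candidate SDPs define the same stopping rule. Their Theorem 2 bounds the stopping time. We reprove both.

**Contributions.** The proof of Theorem 1 is a single identity between quadratic forms. We keep the rescaling and the change of variables of Treven et al. We do not need their chain of block-matrix transformations, or their reduction to low-rank solutions, which passes through the matrix S-lemma.

The larger saving is in Theorem 2. Its original proof uses the S-lemma, the KYP lemma, a perturbation lemma of Dean et al. (2019), and the analysis of Sarkar and Rakhlin (2019). The last of these supplies the hard step, the linear growth of the smallest eigenvalue of the Gram matrix. We prove that step directly, for every system (Lemma 3). The map from noise to trajectory may be exponentially large, but its *inverse* is bounded, and only the inverse matters. Beyond linear algebra, our proofs use only Parseval's identity and elementary Gaussian calculations.

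### 1.1. Related Work

**System Identification.** Lai and Wei (1983) proved asymptotic linear growth of the smallest eigenvalue for scalar autoregressions with arbitrary roots. The finite-time analysis of Sarkar and Rakhlin (2019) assumes *regularity*, meaning that eigenvalues outside the unit circle have geometric multiplicity one. It treats the stable, marginally stable and explosive parts separately and then bounds their cross terms. Ziemann (2022) gives an elementary Gaussian argument. It needs a covering net and an upper bound on the Gram matrix, and is applied to spectral radius at most one.

Lemma 3 combines two known ideas. The first is to bound the covariance of a process from below by the norm of its autoregressive operator, which is standard for stationary models (Basu and Michailidis, 2015). The second is to bound the least singular value of a shifted Gaussian matrix through distances between a column and the span of the others (Sankar et al., 2006; see also Tao and Vu, 2010). Naeem et al. (2023) study such distances for stable linear systems. We have not seen the two ideas combined to treat explosive systems.

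**Controller Synthesis.** The two SDPs descend from Dean et al. (2019) and Umenberger et al. (2019). Exact conditions for quadratic stabilization of an ellipsoid of systems follow from the matrix S-lemma (Luo et al., 2004; van Waarde et al., 2020) or from Petersen's lemma (Bisoffi et al., 2021). Neither theorem needs this exactness. To build a Lyapunov function we use the available storage of Willems (1972), and we include the short argument.

## 2. Problem Statement and Background

The state $x_i\in\mathbb R^{d_x}$ and the input $u_i\in\mathbb R^{d_u}$ satisfy

$$x_{i+1}=A_*x_i+B_*u_i+w_{i+1},\qquad x_0=0, \tag{1}$$

with independent $w_i\sim\mathcal N(0,\sigma_w^2I)$. The cost matrices $Q,R$ are positive definite. We write

$$d=d_x+d_u,\qquad p=d_xd,\qquad M_*=(A_*\ B_*),\qquad z_i=\begin{pmatrix}x_i\\u_i\end{pmatrix},\qquad L_K=\begin{pmatrix}I\\K\end{pmatrix}.$$

Unmarked norms are Euclidean or spectral, and $\|v\|_P^2=v^\top Pv$. A controller $K$ *stabilizes* $(A\ B)$ if the spectral radius of $A+BK$ is less than one. For $K$ stabilizing $M_*$, put

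$$h_K=\sup_{|z|=1}\|(zI-A_*-B_*K)^{-1}\|,\qquad H_K=(1+\|K\|)\,h_K. \tag{2}$$

Taking $z$ nearest to a closed-loop eigenvalue shows that $H_K\ge h_K\ge1$.

## 3. Certifying a Stabilizing Controller

An estimate $\widehat M=(\widehat A\ \widehat B)$ and a $d\times d$ matrix $D\succ0$ define the ellipsoid

$$\Theta=\{\widehat M+\Delta^\top:\ \Delta^\top D\Delta\preceq I\}. \tag{3}$$

Treven et al. associate two programs with it.

### 3.1. Robust System Level Synthesis (SLS)

Find $X\succ0$, $S$ and $t\in(0,1)$ such that, with $Y=\begin{pmatrix}X\\S\end{pmatrix}$,

$$\begin{pmatrix}X-I&\widehat MY&0\\ Y^\top\widehat M^\top&X&Y^\top\\ 0&Y&tD\end{pmatrix}\succeq0. \tag{4}$$

The resulting controller is $SX^{-1}$.

### 3.2. Robust Linear Quadratic Regulator (LQR)

Minimize $\operatorname{Tr}(\operatorname{diag}(Q,R)\,\Sigma)$ over $\Sigma=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xu}\\ \Sigma_{ux}&\Sigma_{uu}\end{pmatrix}\succeq0$ and $t\ge0$, subject to

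$$\begin{pmatrix}\Sigma_{xx}-\widehat M\Sigma\widehat M^\top-(t+\sigma_w^2)I&\widehat M\Sigma\\ \Sigma\widehat M^\top&tD-\Sigma\end{pmatrix}\succeq0. \tag{5}$$

The resulting controller is $\Sigma_{ux}\Sigma_{xx}^{-1}$.

### 3.3. Equivalence

**Theorem 1.** *For every $\widehat M$ and $D\succ0$, Robust SLS has a solution if and only if Robust LQR has one. Their feasible points yield the same set of controllers, and each of these controllers stabilizes every system in $\Theta$.*

Appendix B contains the proof.

### 3.4. Bayesian credible sets

From now on the entries of $M_*$ are independent $\mathcal N(0,\sigma_w^2/\lambda)$ variables, independent of the noise. Stabilizing controllers then exist almost surely, because uncontrollable pairs lie in the zero set of a nonzero polynomial. Let $c_\delta$ be the $(1-\delta)$-quantile of $\chi^2_p$, and set

$$\widehat M_i=\arg\min_M\Big\{\sum_{j=0}^{i-1}\|x_{j+1}-Mz_j\|^2+\lambda\|M\|_F^2\Big\},\qquad V_i=\sum_{j=0}^{i-1}z_jz_j^\top,\qquad D_i=\frac{V_i+\lambda I}{c_\delta\sigma_w^2}. \tag{6}$$

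The indexing is that of Appendix A of Treven et al. Let $\Theta_i$ be the ellipsoid (3) given by $\widehat M_i$ and $D_i$.

## 4. The eXploration Algorithm

> **Vanilla eXploration** (Treven et al., 2020), with parameters $\lambda,\delta$. For $i=1,2,\dots$:
>
> 1. Apply an independent input $u_{i-1}\sim\mathcal N(0,\sigma_u^2I)$ and record $x_i$.
> 2. Compute $\widehat M_i$ and $D_i$.
> 3. If (4), equivalently (5), is feasible, stop and return a resulting controller $\widehat K$, chosen measurably from the data.

Let $\tau$ be the stopping time, and put

$$\ell=p+\log\frac1{\delta(1-\delta)},\qquad \kappa=(1+\|M_*\|)^2\max\{1,\sigma_w^2/\sigma_u^2\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over the prior, the noise and the inputs. The algorithm stops, its output stabilizes $(A_*,B_*)$, and for every stabilizing controller $K$,*

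$$\tau\le C\,d\,\kappa\,H_K^2\big(\ell+\log(\kappa H_K)\big),\qquad \|M_*\|^2\le C\sigma_w^2\ell/\lambda. \tag{7}$$

*In particular, for fixed dimensions, fixed $\lambda,\sigma_w,\sigma_u$, and $\delta\le1/2$,*

$$\tau=\mathcal O\Big(H_K^2\log\tfrac1\delta\,\log\tfrac{H_K}{\delta}\Big)=\widetilde{\mathcal O}\Big(\log^2\tfrac1\delta\;(1+\|K\|)^2\,\big\|(zI-A_*-B_*K)^{-1}\big\|_{\mathcal H_\infty}^2\Big). \tag{8}$$

Bound (8) is the original statement with the polylogarithmic factor made explicit. The original proof leaves the dependence of one constant on $\delta$ unspecified.

**Proof Sketch.** The stacked trajectory has covariance at least $(\sigma_w^2/\kappa)I$, which forces $\lambda_{\min}(V_i)$ to grow linearly (Lemma 3). The ellipsoid therefore shrinks, and the posterior formula shows that its center approaches $M_*$. Once its radius and the error of its center are of order $1/H_K$, a storage function for $K$ makes both programs feasible (Lemma 4). The posterior at the stopping time bounds the probability of a wrong output. Appendix C contains the full proof.

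## 5. Discussion and Conclusions

Both programs express the same quadratic inequality, and the stopping time can be bounded without examining the spectrum of $A_*$.

Lemma 3 also holds for irregular systems, where least squares can be inconsistent (Sarkar and Rakhlin, 2019). There is no conflict, since the lemma concerns only $V_i$ and our bound on the estimation error comes from the prior. Like the original, Theorem 2 is a Bayesian statement about independent Gaussian probing. We make no claim about the termination of the data-dependent probing heuristics of Treven et al.

## Appendix A. Posterior Distribution

We recall the standard Bayesian regression calculation. For the analysis, let the probing continue forever. Put $\mathcal F_i=\sigma(z_0,\dots,z_{i-1},x_i)$ and $\Delta_i=(M_*-\widehat M_i)^\top$.

The input densities do not involve $M_*$. Its posterior density given $\mathcal F_i$ is therefore proportional to $\exp(-f(M)/(2\sigma_w^2))$, where $f$ is the objective in (6). Expanding around the minimizer gives

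$$f(M)=f(\widehat M_i)+\|(V_i+\lambda I)^{1/2}(M-\widehat M_i)^\top\|_F^2.$$

Hence, given $\mathcal F_i$, the $d\times d_x$ matrix

$$G_i=\sigma_w^{-1}(V_i+\lambda I)^{1/2}\Delta_i=\sqrt{c_\delta}\,D_i^{1/2}\Delta_i \tag{9}$$

has independent standard Gaussian entries. In particular $\|G_i\|_F^2\sim\chi_p^2$. Since $\mathbb E\,e^{\chi_p^2/4}=2^{p/2}$, Markov's inequality gives, for $\varepsilon\in(0,1)$,

$$\mathbb P\big(\chi_p^2>2p+4\log(1/\varepsilon)\big)\le\varepsilon,\qquad\text{so}\qquad c_\delta\le2p+4\log(1/\delta). \tag{10}$$

## Appendix B. Proof of Theorem 1

Call $(\Sigma,t,\alpha)$ a *certificate* if $\Sigma\succeq0$, $0\le t<\alpha$, and

$$q(a,c):=\|a\|_{\Sigma_{xx}}^2-\alpha\|a\|^2+t\|c\|_D^2-\|\widehat M^\top a+c\|_\Sigma^2\ \ge\ 0\qquad\text{for all }a\in\mathbb R^{d_x},\ c\in\mathbb R^d.$$

Setting $c=0$ gives $\Sigma_{xx}\succeq\alpha I$. Setting $a=0$ gives $tD\succeq\Sigma\ne0$, so $t>0$. A positive multiple of a certificate is a certificate with the same controller $\Sigma_{ux}\Sigma_{xx}^{-1}$. We show that each program is feasible exactly when a certificate exists.

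**Robust LQR.** The quadratic form of (5) at $(a,-c)$ is $q(a,c)$ with $\alpha=t+\sigma_w^2$. So the feasible points are exactly the certificates scaled to have $\alpha-t=\sigma_w^2$. If one exists, the minimum is attained, because $Q,R\succ0$ and $tI\preceq\Sigma_{xx}$ make the sublevel sets compact.

**Robust SLS.** Let $E=\begin{pmatrix}I\\0\end{pmatrix}\in\mathbb R^{d\times d_x}$. Whenever $\alpha=1$ and $Y=\Sigma E$, the quadratic form of (4) at $(a,b,c)$ is

$$\|a\|_X^2-\|a\|^2+t\|c\|_D^2+2(\widehat M^\top a+c)^\top\Sigma Eb+\|Eb\|_\Sigma^2\;=\;q(a,c)+\|\widehat M^\top a+c+Eb\|_\Sigma^2. \tag{11}$$

Given a certificate, scale it to $\alpha=1$ and put $Y=\Sigma E$. Both terms on the right are nonnegative, so (4) holds.

Given a solution of (4), put $\Sigma=YX^{-1}Y^\top$, which satisfies $\Sigma E=Y$. The choice $b=-X^{-1}Y^\top(\widehat M^\top a+c)$ makes the last term of (11) vanish, so $(\Sigma,t,1)$ is a certificate. Both constructions preserve the controller.

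**Stability.** In the last construction $\Sigma=L_KXL_K^\top$, where $K=SX^{-1}$. If $(A\ B)=\widehat M+\Delta^\top\in\Theta$, then $q(a,\Delta a)\ge0$ gives

$$\|(A+BK)^\top a\|_X^2\le\|a\|_X^2-(1-t)\|a\|^2.$$

Thus $(A+BK)^\top$ is a strict contraction in the norm $\|\cdot\|_X$, and $K$ stabilizes $(A\ B)$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Growth of the Gram matrix

**Lemma 3.** *For every fixed $M_*$ and every $i>d$,*

$$\mathbb P\Big(\lambda_{\min}(V_i)<\frac{\sigma_w^2\,(i-d)}{3d\kappa}\Big)\le d\,e^{-(i-d)/6}.$$

*Proof.* Condition on $z_0$, and stack $z_1,\dots,z_{i-1}$ into a Gaussian vector $\zeta$. By (1),

$$z_j-\begin{pmatrix}M_*\\0\end{pmatrix}z_{j-1}=\begin{pmatrix}w_j\\u_j\end{pmatrix}.$$

So there is a block bidiagonal matrix $J$, with identity diagonal and $\|J\|\le1+\|M_*\|$, such that $\operatorname{Cov}(J\zeta)\succeq\min\{\sigma_w^2,\sigma_u^2\}I$. Therefore

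$$\operatorname{Cov}(\zeta)\succeq\min\{\sigma_w^2,\sigma_u^2\}\,(J^\top J)^{-1}\succeq s^2I,\qquad s^2=\sigma_w^2/\kappa.$$

Let $Z$ be the $(i-1)\times d$ matrix with rows $z_1^\top/s,\dots,z_{i-1}^\top/s$, so that $V_i\succeq s^2Z^\top Z$. Its entries are jointly Gaussian with covariance at least $I$. We may therefore realize it as $Z=Z'+G$, where $G$ has independent standard Gaussian entries and is independent of $Z'$.

Let $r_k$ be the distance from column $k$ of $Z$ to the span of the other columns. Condition on $Z'$ and on the other columns of $G$, and project column $k$ onto a subspace of dimension $\nu=i-d$ orthogonal to that span. This gives $r_k\ge\|\mu+g\|$, with $\mu$ fixed and $g\sim\mathcal N(0,I_\nu)$. By Markov's inequality and $\log2>2/3$,

$$\mathbb P\big(\|\mu+g\|^2<\nu/3\big)\le e^{\nu/6}\,\mathbb E\,e^{-\|\mu+g\|^2/2}=e^{\nu/6}\,2^{-\nu/2}e^{-\|\mu\|^2/4}\le e^{-\nu/6}.$$

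So, except with probability $de^{-\nu/6}$, we have $r_k^2\ge\nu/3$ for all $k$. Every unit vector $v\in\mathbb R^d$ has a coordinate with $v_k^2\ge1/d$, and then $\|Zv\|^2\ge v_k^2r_k^2\ge\nu/(3d)$. ∎

### C.2. Feasibility for small ellipsoids

**Lemma 4.** *Let $K$ stabilize $M_*$. If $\|M_*-\widehat M\|^2$ and $\|D^{-1}\|$ are both at most $1/(12H_K^2)$, then (4) and (5) are feasible.*

*Proof.* Put $F=A_*+B_*K$ and $h=h_K$. Define

$$W(a)=\sup_{\mathbf v}\ \sum_{k\ge0}\big(\|a_k\|^2-2h^2\|v_k\|^2\big),\qquad a_0=a,\quad a_{k+1}=F^\top a_k+v_k,$$

where $\mathbf v=(v_k)_{k\ge0}$ ranges over square-summable sequences.

Since $F$ is stable, $(a_k)=\Gamma a+T\mathbf v$ for bounded linear maps $\Gamma$ and $T$. Parseval's identity gives $\|T\|\le h$, so $2h^2I-T^*T\succeq h^2I$ is invertible. The supremum is thus attained at $\mathbf v=(2h^2I-T^*T)^{-1}T^*\Gamma a$, which is linear in $a$. Hence $W(a)=\|a\|_X^2$ for a symmetric matrix $X$, and the choice $\mathbf v=0$ shows that $X\succeq I$. Fixing $v_0=v$ and maximizing over the remaining inputs gives

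$$\|a\|_X^2\ge\|a\|^2-2h^2\|v\|^2+\|F^\top a+v\|_X^2. \tag{12}$$

Now put $\Sigma=L_KXL_K^\top$ and $\Delta=(M_*-\widehat M)^\top$. Given $a$ and $c$, choose $v=L_K^\top(c-\Delta a)$. Then $\|F^\top a+v\|_X^2=\|\widehat M^\top a+c\|_\Sigma^2$, and

$$2h^2\|v\|^2\le4H_K^2\big(\|c\|^2+\|\Delta\|^2\|a\|^2\big)\le\tfrac13\|c\|_D^2+\tfrac13\|a\|^2.$$

By (12), $(\Sigma,\frac13,\frac23)$ is a certificate in the sense of Appendix B. ∎

### C.3. Correctness of the output

The event $\{\tau=i\}$, and the output $\widehat K$ on that event, are determined by $\mathcal F_i$. By (9), $M_*\notin\Theta_i$ has conditional probability at most $\delta$. This would suffice if we rescaled $\delta$, as Treven et al. do. To keep the same $\delta$ in the algorithm and in the guarantee, we use the fact that only the closed loop matters.

On $\{\tau=i\}$, let $\Pi$ be the orthogonal projection onto the $d_x$-dimensional range of $D_i^{-1/2}L_{\widehat K}$. The matrix $\Delta'=D_i^{-1/2}\Pi D_i^{1/2}\Delta_i$ satisfies

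$$L_{\widehat K}^\top\Delta'=L_{\widehat K}^\top\Delta_i,\qquad \Delta'^\top D_i\Delta'=G_i^\top\Pi G_i/c_\delta.$$

So $\widehat M_i+\Delta'^\top$ has the same closed loop under $\widehat K$ as $M_*$, and it lies in $\Theta_i$ if $\|\Pi G_i\|_F^2\le c_\delta$. Given $\mathcal F_i$, we have $\|\Pi G_i\|_F^2\sim\chi^2_{d_x^2}$. Applying Theorem 1 and summing over the disjoint events $\{\tau=i\}$ gives

$$\mathbb P(\tau<\infty\text{ and }\widehat K\text{ does not stabilize }M_*)\le\mathbb P(\chi^2_{d_x^2}>c_\delta)=:\delta-\eta. \tag{13}$$

To bound the slack $\eta$, take independent $U\sim\chi^2_{d_x^2}$ and $U'\sim\chi^2_{d_xd_u}$, so that $U+U'\sim\chi_p^2$. Then

$$\eta=\mathbb P(U\le c_\delta<U+U')\ge(1-\delta)\,\mathbb P(\chi_1^2>c_\delta)\ge(1-\delta)\,e^{-c_\delta-2}.$$

The last step integrates the normal density over $[\sqrt{c_\delta},\sqrt{c_\delta}+1]$. By (10), $\log(1/\eta)\le4\ell$.

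### C.4. Termination time

Put $\ell_i=2p+4\log\big(4(i+1)^2/\eta\big)$. Since $\eta\le\delta$, (10) gives $c_\delta\le\ell_i$. Consider the two events

$$\|G_i\|_F^2\le\ell_i\quad\text{for all }i\ge0, \tag{14}$$

$$\lambda_{\min}(V_i)\ge\frac{\sigma_w^2(i-d)}{3d\kappa}\quad\text{for all }i\ge d+6\log(14d/\eta). \tag{15}$$

By (10), event (14) fails with probability at most $\sum_{i\ge0}\eta/(4(i+1)^2)<\eta/2$. By Lemma 3, applied conditionally on $M_*$, event (15) fails with probability at most $\frac{\eta}{14}(1-e^{-1/6})^{-1}<\eta/2$. Together with (13), the total failure probability is at most $\delta$.

Assume that (14) and (15) hold. Let $K$ be any stabilizing controller, and let $i$ satisfy

$$i\ge N\ell_i,\qquad N=37\,d\,\kappa H_K^2. \tag{16}$$

Since $\kappa,H_K,\ell_i\ge1$, we have $i-d\ge36\,d\kappa H_K^2\ell_i\ge6\log(14d/\eta)$. So (15) gives $\lambda_{\min}(V_i)\ge12\sigma_w^2H_K^2\ell_i$. By (6), (9) and (14),

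$$\max\{\|\Delta_i\|^2,\|D_i^{-1}\|\}\le\frac{\sigma_w^2\max\{\|G_i\|_F^2,\,c_\delta\}}{\lambda_{\min}(V_i)}\le\frac1{12H_K^2}.$$

Lemma 4 now yields $\tau\le i$.

Because $\ell_i\le21\ell+8\log(i+1)$, condition (16) holds for some $i=\mathcal O(N(\ell+\log N))$, with an absolute implied constant. As $\log d\le\ell$, this is the first bound in (7). The second is (14) at $i=0$, where $G_0=\sqrt\lambda\,M_*^\top/\sigma_w$. For fixed dimensions, fixed $\lambda,\sigma_w,\sigma_u$, and $\delta\le1/2$, both $\ell$ and $\kappa$ are therefore $\mathcal O(\log(1/\delta))$, which gives (8). ∎
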